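# Honest Bayesian Credible Sets for Partially Identified Models without Smoothness: the Sharp Constants 1+√2 and 1/3

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the frequentist coverage of the two-sided Bayesian credible set (BCS) for an identified set that need not depend smoothly on the data distribution. The coverage of this set can be arbitrarily close to zero, but we prove that its radius is too small by at most a universal factor. After the radius of the level $1-\tau$ BCS is multiplied by $1+\sqrt2$, the outer set has coverage at least $1-2\tau$ and the two-sided set has coverage at least $1-4\tau$. For every smaller factor the worst-case coverage is zero. No inflation is needed if the likelihood is raised to the power $1/3$, and every larger power has zero worst-case coverage. The bounds hold in finite samples for Gaussian experiments of any dimension in which the support function is concave in the reduced-form parameter. Asymptotic versions hold uniformly over data generating processes for convex and nonconvex moment inequality models that satisfy an error bound, and they apply to Dirichlet process priors. We also obtain a Bernstein–von Mises theorem for concave support functions whose remainder can be computed from the posterior.

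**Key words:** partial identification, support function, two-sided Bayesian credible sets, uniform coverage, nondifferentiable functionals, fractional posterior

**JEL code:** C11, C12, C14

## 1 Introduction

In a partially identified model the data determine a reduced-form parameter $\phi$, and the structural parameter is only known to lie in a set $\Theta(\phi)$. A posterior for $\phi$ induces a posterior for this set. Liao and Simoni (2013, 2019) summarize it by the smallest Hausdorff ball around $\Theta(\hat\phi)$ with posterior probability $1-\tau$, which they compute from the support function. They prove that this two-sided BCS is an asymptotically valid confidence set.

Their proof linearizes the support function in $\phi$, and it requires the gradients of the binding constraints to be linearly independent. This fails as soon as two bounds on the same quantity are tied, and the data cannot distinguish a tie from a near tie. Liao and Simoni (2013) also raise the question of uniform validity, which they illustrate in specific examples. This paper answers that question for a broad class of models. The BCS is not uniformly valid, but a correction that does not depend on the model controls its coverage uniformly. We find the smallest inflation factor that does so.

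Most existing results concern the smooth case. The coverage theorems of Kline and Tamer (2016) and Giacomini and Kitagawa (2021) are verified under differentiability. The Hausdorff confidence sets of Beresteanu and Molinari (2008) and Kaido and Santos (2014) rely on a Gaussian limit for the support function. Chen, Christensen and Tamer (2018) use posterior quantiles of a criterion function with a local quadratic expansion. Without differentiability the main results are negative. The bootstrap is inconsistent (Dümbgen 1993, Fang and Santos 2019), regular estimators do not exist (Hirano and Porter 2012), and the posterior inherits the inconsistency of the bootstrap (Kitagawa, Montiel Olea, Payne and Velez 2020). Qian (2011) observes that the bootstrap removes only part of the bias of intersection bounds. To our knowledge, no model-free bound on the size of this failure has been given.

Frequentist methods achieve uniformity by changing the procedure. Examples are test inversion (Andrews and Soares 2010, Romano and Shaikh 2010), calibrated projection (Kaido, Molinari and Stoye 2019), and methods for linear programs (Gafarov 2025, Budanova and Mbakop 2026). The closest to our work is the numerical delta method of Hong and Li (2018), extended by Loh (2026), which also derives uniform validity from convexity. Its perturbations must be of larger order than the sampling error, so it requires a tuning sequence and does not cover the posterior or the ordinary bootstrap.

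We borrow several devices. Inflated credible sets are familiar from nonparametric Bayes (Szabó, van der Vaart and van Zanten 2015), as are fractional posteriors (Bhattacharya, Pati and Yang 2019). One step of our proof is the factor-two bound for conditionally independent copies (Rüschendorf 1982, Meng 1994, Barber and Ramdas 2026). Two other steps count pairs in the manner of the jackknife+ (Barber, Candès, Ramdas and Tibshirani 2021). The new ingredients are convexity inequalities that turn a failure of coverage into a comparison between such copies.

Section 2 summarizes the results and Section 3 sets up the model. Section 4 contains the main theorem and its sharpness. Section 5 establishes uniformity in semi-parametric models. Section 6 studies the posterior of the support function, and Section 7 concludes. The proofs are in the appendix.

## 2 Highlights of the Contributions

#### The sharp inflation factor

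Let $q_\tau$ be the posterior $1-\tau$ quantile of the Hausdorff distance $d_H(\Theta(\phi),\Theta(\hat\phi))$. In the Gaussian experiment, for every support function that is concave in $\phi$, we prove
$$P\big(d_H(\Theta(\hat\phi),\Theta(\phi_0))\le(1+\sqrt2)\,q_\tau\big)\ge1-4\tau. \tag{2.1}$$
Hence $(1+\sqrt2)q_{\alpha/4}$ is a $1-\alpha$ confidence radius. The bound does not involve the dimensions of $\theta$ and $\phi$, the number of constraints, or their geometry. With a smaller factor, no choice of the credible level gives a positive guarantee.

The constant has a simple origin. A posterior draw carries both sampling noise and posterior noise, so its noise relative to the truth is $\sqrt2$ times that of $\hat\phi$. At a kink the bias is proportional to the noise, and the posterior sees only the fraction $\sqrt2-1$ of it. The theorem shows that nothing worse can happen.

#### The sharp power of the likelihood

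If the likelihood is raised to a power $\eta\in[1/3,1]$, the sharp factor is $\eta+\sqrt{\eta^2+\eta}$. It equals one at $\eta=1/3$, so the credible set of that posterior satisfies (2.1) without inflation.

#### Uniformity

The bounds extend asymptotically and uniformly to moment inequality models that are not concave in $\phi$, including models with nonconvex identified sets. In the convex model of Liao and Simoni, Slater's condition is the only constraint qualification needed. For linear inequalities with known slopes none is needed, so point identification is covered.

#### The smooth case

Inflation is unnecessary at smooth points, and the posterior can detect this. For concave support functions we bound the remainder of the linear expansion by an observable quantity. This yields a second uniformly valid band, which agrees with the uninflated BCS to first order at smooth points.

## 3 General Setup

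### 3.1 The model

The reduced-form parameter $\phi$ lies in a separable Banach space $\mathbb B$ and has true value $\phi_0$. The support function of a compact convex set $\Theta(\phi)\subset\mathbb R^d$ is $S_\phi(p)=\sup_{\theta\in\Theta(\phi)}p^T\theta$, for unit vectors $p$. We allow $p$ to range over an arbitrary index set $\mathcal P$, and write $\|\cdot\|$ for the supremum norm over $\mathcal P$. Choosing a subset of directions gives projection and subset inference.

**Assumption 3.1.** The map $\phi\mapsto S_\phi$ is continuous from $\mathbb B$ to $\ell^\infty(\mathcal P)$, and $\phi\mapsto S_\phi(p)$ is concave for every $p\in\mathcal P$.

**Example 3.1** (Intersection bounds). Let $\Theta(\phi)=[\max_{j\le l}\phi_j,\ \min_{j>l}\phi_j]$. Then $S_\phi(1)=\min_{j>l}\phi_j$ and $S_\phi(-1)=-\max_{j\le l}\phi_j$. These formulas satisfy Assumption 3.1 on the whole space. Interval censoring is the case with one bound on each side. □

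**Example 3.2** (Linear inequalities). Let $\Theta(\phi)=\{\theta:A\theta\le\phi\}$, where $A$ is known and $A\theta\le0$ only for $\theta=0$. Define $S_\phi(p)$ as the minimum of $\lambda^T\phi$ over the vertices of $\{\lambda\ge0:A^T\lambda=p\}$. By duality this is the support function whenever $\Theta(\phi)$ is nonempty. The vertices are bounded uniformly over unit vectors $p$, so $S$ is concave and Lipschitz on the whole space. Redundant constraints, equalities and singleton identified sets are allowed. □

Section 5.2 treats models in which Assumption 3.1 fails.

### 3.2 The posterior and the credible set

Let $D_n=\{W_i\}_{i=1}^n$ be the data and $\hat\phi$ an estimator. Define $J(\phi)=\|S_\phi-S_{\hat\phi}\|$ and
$$q_\tau=\inf\{q:P(J(\phi)\le q\mid D_n)\ge1-\tau\}.$$
The outer and two-sided estimation errors are
$$e^+=\sup_p\,[S_{\phi_0}(p)-S_{\hat\phi}(p)],\qquad e=\|S_{\phi_0}-S_{\hat\phi}\|.$$

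Suppose $\mathcal P$ is the unit sphere, and put $\hat\Theta^{\pm r}=\{\theta:p^T\theta\le S_{\hat\phi}(p)\pm r\text{ for all }p\}$. The two-sided BCS is the pair $\hat\Theta^{\pm q_\tau}$. The event $e^+\le r$ means $\Theta(\phi_0)\subset\hat\Theta^{r}$, and $e\le r$ implies $\hat\Theta^{-r}\subset\Theta(\phi_0)\subset\hat\Theta^{r}$. For nonempty sets, $e$ and $J$ are Hausdorff distances.

**Assumption 3.2** (Gaussian experiment). For a centered Gaussian measure $\gamma$ on $\mathbb B$ and some $t>0$,
$$\hat\phi=\phi_0+X,\qquad\phi=\hat\phi+tZ,$$
where $X\sim\gamma$, and $Z\sim\gamma$ is independent of the data.

In a Gaussian location model with a flat prior, $t=1$ is the ordinary posterior. Raising the likelihood to the power $\eta$ gives $t=\eta^{-1/2}$.

## 4 Two-sided Bayesian Credible Sets

### 4.1 Frequentist coverage

Let $\bar\Phi$ be the standard normal tail function and $z_\tau=\bar\Phi^{-1}(\tau)$. Throughout, $\tau\in(0,1/2)$. For $0<s\le t$ define
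$$C(s)=\frac1{\sqrt{1+s^2}-1},\qquad\tau_s=\bar\Phi(tz_\tau/s).$$
The main case is $s=t$, for which $\tau_s=\tau$. A smaller $s$ gives a larger factor and a smaller error probability.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold and let $0<s\le t$. For every $\phi_0$:*

*(i) $P(e^+>C(s)q_\tau)\le2\tau_s$;*

*(ii) if $1\le s\le\sqrt3$, then $P(e>C(s)q_\tau)\le4\tau_s$.*

Since $C(1)=1+\sqrt2$ and $C(\sqrt3)=1$, we obtain the following.

**Corollary 4.1.** *Let Assumptions 3.1 and 3.2 hold.*

*(i) For the ordinary posterior, the radius $(1+\sqrt2)q_\tau$ has outer coverage at least $1-2\tau$ and two-sided coverage at least $1-4\tau$.*

*(ii) For the posterior with power $\eta\le1/3$, the uninflated BCS has two-sided coverage at least $1-4\bar\Phi(z_\tau/\sqrt{3\eta})$. This bound equals $1-4\tau$ at $\eta=1/3$. For $\eta<1/3$ it exceeds $1-\tau$ for all small $\tau$.*

For example, the 95% BCS of the posterior with power $1/6$ is a 95% confidence set. For the ordinary posterior, $s=z_{0.05}/z_{0.025}$ shows that $3.28\,q_{0.05}$ is a 95% outer confidence radius.

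### 4.2 Sharpness

**Theorem 4.2.** *Let $W_i\sim N(\phi_0,I_k)$ be independent, with a flat prior and likelihood power $t^{-2}$.*

*(i) Let $\Theta(\phi)=[0,\min_{j\le k}\phi_j]$, with $S$ as in Example 3.1, and let $\phi_0=(1,\dots,1)$. For every $t>0$, every $\tau$ and every $C<C(t)$, the probability $P(e^+\le Cq_\tau)$ does not depend on $n$ and tends to zero as $k\to\infty$.*

*(ii) Let $k=t=1$ and $\Theta(\phi)=[0,\min(\phi,1)]$. For every finite $C$ and every $n$ there is $\phi_0$ such that $P(e>Cq_\tau)>\tau$.*

By part (i), neither $1+\sqrt2$ nor $1/3$ can be improved, even for a scalar parameter with linear constraints. By part (ii), the ordinary posterior needs some adjustment of the credible level for two-sided coverage, whatever the inflation.

The inflated set remains comparable in size to the actual estimation error.

**Proposition 4.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose $P(\|S_{\phi_0+aX}-S_{\phi_0}\|>r)\le\beta\tau/2$ for $a=1$ and for $a=\sqrt{1+t^2}$. Then $P(q_\tau>2r)\le\beta$.*

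For $t=1$, the radius is thus controlled by the errors of the plug-in set at sample sizes $n$ and $n/2$. In contrast to the projection of a confidence ellipsoid for $\phi$, it does not grow with the number of irrelevant constraints.

## 5 Uniformity

Consider any sequence of data generating processes (DGPs) $F_n$, with true values $\phi_{0n}$. Put $X_n=\sqrt n(\hat\phi-\phi_{0n})$ and $Z_n=\sqrt n(\phi-\hat\phi)/t$.

**Assumption 5.1.** There is a centered Gaussian measure $\gamma$ on $\mathbb B$ such that $X_n$ converges weakly to $\gamma$, and the posterior law of $Z_n$ converges weakly to $\gamma$ in probability.

This is a Bernstein–von Mises condition on $\phi$ alone. The bounds below hold uniformly over any class of DGPs in which every sequence has a subsequence satisfying the assumptions.

### 5.1 Concave support functions

**Theorem 5.1.** *Let Assumptions 3.1 and 5.1 hold, and let $\phi\mapsto S_\phi$ be Lipschitz. For every $\delta>0$,*
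$$\limsup_nP\big(e^+>C(s)q_\tau+\delta/\sqrt n\big)\le2\tau_s\qquad\text{if }0<s\le t, \tag{5.1}$$
$$\limsup_nP\big(e>C(s)q_\tau+\delta/\sqrt n\big)\le4\tau_s\qquad\text{if }1\le s\le\min(t,\sqrt3). \tag{5.2}$$

The arbitrarily small $\delta$ handles degenerate limits, as in Andrews and Shi (2013). The theorem covers Example 3.2 along all sequences of nonempty identified sets, including those that shrink to a point.

**Remark 5.1.** The conditional law in Assumption 5.1 may be a bootstrap law, and the two-sided bound is unchanged if $S$ is replaced by $-S$. So the symmetric bootstrap interval, inflated by $1+\sqrt2$, satisfies (5.2) with $s=t=1$ for every convex or concave Lipschitz functional. Examples are the largest of several means, the largest eigenvalue of a covariance matrix, and the value of a stochastic program with a known feasible set.

### 5.2 General moment inequality models

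Let $\Theta\subset\mathbb R^d$ be compact and convex. We now take the moment function itself as the reduced-form parameter and denote it by $\psi$. Thus $\mathbb B=C(\Theta,\mathbb R^k)$ with the supremum norm, and
$$\Theta(\psi)=\{\theta\in\Theta:\psi(\theta)\le0\}.$$
Write $\psi_n$ for the true value. Let $q_\tau$ be the posterior $1-\tau$ quantile of $J=d_H(\Theta(\psi),\Theta(\hat\psi))$, and let
$$e^+=\sup_{\theta\in\Theta(\psi_n)}d(\theta,\Theta(\hat\psi)),\qquad e=d_H(\Theta(\psi_n),\Theta(\hat\psi)).$$
Distances involving the empty set are infinite.

**Assumption 5.2.** There are constants $K,b_0>0$ and a modulus of continuity $\omega$, none depending on $n$, such that:

(i) each component of $\psi_n$ is the sum of a convex function and a differentiable function whose gradient has modulus $\omega$;

(ii) for all $\theta\in\Theta$ and all $b\in\mathbb R^k$ with $|b|_\infty\le b_0$,
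$$d(\theta,\Theta(\psi_n+b))\le K\max_i(\psi_{n,i}(\theta)+b_i)_+.$$

Part (ii) is an error bound of the kind that Liao and Simoni use to obtain the posterior concentration rate. If $\psi_n$ is convex and $\psi_n(\bar\theta_n)\le-2b_0$ at some point $\bar\theta_n$, it holds with $K=\operatorname{diam}(\Theta)/b_0$, by moving from $\theta$ towards $\bar\theta_n$. For a fixed smooth nonconvex model with a nonempty identified set in the interior of $\Theta$, it follows from the Mangasarian–Fromovitz condition (Robinson 1976) and compactness. Any number of constraints may bind at the same point.

**Theorem 5.2.** *Let Assumptions 5.1 and 5.2 hold.*

*(i) The bounds (5.1) and (5.2) hold for every $\delta>0$.*

*(ii) Suppose also that the $\psi_n$ are uniformly Lipschitz, that $\max_{i,\theta}\psi_{n,i}(\theta)\ge b_0$, and that $Z_i(\theta)$ has positive variance under $\gamma$ for all $i$ and $\theta$. Then both bounds hold with $\delta=0$ when $C(s)$ is replaced by any larger constant.*

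In the model $\Psi(\theta,\phi)\le0$ of Liao and Simoni, take $\psi=\Psi(\cdot,\phi)$. If $\nabla_\phi\Psi$ is continuous, Assumption 5.1 passes from $\phi$ to $\psi$ by the delta method. Convexity and Slater's condition give Assumption 5.2. Their conditions on active gradients, support sets and Lagrange multipliers are not needed.

### 5.3 Dirichlet process priors

Let $\psi(\theta)=\int m(w,\theta)F(dw)$, let the $W_i$ be i.i.d. $F_n$, and let $\hat\psi$ be the sample mean. Give $F$ a Dirichlet process prior with base measure $\nu_0Q_0$. If each observation has weight $\eta$, the posterior is a Dirichlet process with base measure $\nu_0Q_0+\eta\sum_i\delta_{W_i}$.

**Proposition 5.1.** *Suppose $H(w)$ bounds both the supremum norm and the Lipschitz constant of $m(w,\cdot)$. Suppose $\sup_n\int H^3dF_n<\infty$ and $\int H\,dQ_0<\infty$. Then every subsequence has a further subsequence along which Assumption 5.1 holds with $t=\eta^{-1/2}$.*

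Let $\mathcal F$ be a class of DGPs that satisfies this moment bound and Assumption 5.2 with common constants. For the ordinary Dirichlet posterior and every $\delta>0$, we conclude that
$$\liminf_n\inf_{F\in\mathcal F}P_F\Big(d_H\big(\Theta(\hat\psi),\Theta(\psi_F)\big)\le(1+\sqrt2)\,q_{\alpha/4}+\delta/\sqrt n\Big)\ge1-\alpha.$$
The constant is sharp here too; see Remark A.1.

## 6 The Posterior of the Support Function

We return to Assumption 3.1, with $t=1$. For a posterior draw $\phi$ define the observable concavity gap
$$\Gamma(\phi)=\Big\|S_{\hat\phi}-\tfrac12\big(S_{\hat\phi+2(\phi-\hat\phi)}+S_{\hat\phi-2(\phi-\hat\phi)}\big)\Big\|.$$
Let $v_\epsilon$ be its posterior $1-\epsilon$ quantile.

**Theorem 6.1.** *Let Assumptions 3.1 and 3.2 hold with $t=1$, and let $\epsilon\in(0,1)$. There is a nonrandom bounded linear map $\Lambda:\mathbb B\to\ell^\infty(\mathcal P)$ such that, with probability at least $1-2\sqrt\epsilon-\epsilon$,*
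$$\|S_{\hat\phi}-S_{\phi_0}-\Lambda(\hat\phi-\phi_0)\|\le3v_\epsilon$$
*and*
$$P\big(\|S_\phi-S_{\hat\phi}-\Lambda(\phi-\hat\phi)\|\le4v_\epsilon\mid D_n\big)\ge1-2\epsilon.$$

The processes $\Lambda(\hat\phi-\phi_0)$ and $\Lambda(\phi-\hat\phi)$ have the same Gaussian law. So this is a Bernstein–von Mises theorem in which a computable remainder takes the place of the smoothness conditions.

The same idea gives a band. Take independent posterior draws $\phi_1,\dots,\phi_B$ and fix $1\le m\le B$. Let $J^{(m)}$ be the $m$th largest of the $J(\phi_j)$, and set
$$r_B=J^{(m)}+7\max_{j\le B}\Gamma(\phi_j).$$

**Theorem 6.2.** *Let Assumption 3.1 hold and let $t=1$.*

*(i) Under Assumption 3.2, $P(e>r_B)\le(m+1)/(B+1)$.*

*(ii) Under the conditions of Theorem 5.1, $\limsup_nP(e>r_B+\delta/\sqrt n)\le(m+1)/(B+1)$ for every $\delta>0$. If in addition $\phi_{0n}=\phi_0$ and $\phi\mapsto S_\phi$ is Fréchet differentiable at $\phi_0$, then $r_B=J^{(m)}+o_p(n^{-1/2})$.*

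Here $J^{(m)}$ is the Monte Carlo radius of the uninflated BCS. The correction therefore vanishes to first order at smooth points. Near a kink, however, $r_B$ can be much larger than $(1+\sqrt2)q_\tau$.

## 7 Conclusion

Posterior uncertainty about an identified set has a frequentist meaning even when the Bernstein–von Mises theorem fails for that set. In the models studied here, the credible radius understates the estimation error by at most the factor $1+\sqrt2$. Raising the likelihood to the power $1/3$ removes the understatement, and both constants are sharp.

Two questions remain open. We do not know the best multiples of $\tau$ in Theorem 4.1. For the ordinary posterior the two-sided multiple lies in $(1,4]$. Also, Assumption 5.2 excludes moment equalities, which we cover only when the support function is concave.

## Appendix A: Proofs for Section 4

Define $f_p(x)=S_{\phi_0}(p)-S_{\phi_0+x}(p)$ and $f=(f_p)_{p\in\mathcal P}$. Each $f_p$ is convex and $f_p(0)=0$. With $D=\sup_pf_p$, we have $e^+=D(X)$ and $e=\|f(X)\|$. Also $q_\tau=q(X)$, where $q(x)$ is the $1-\tau$ quantile of $\|f(x+tZ)-f(x)\|$. The function $q$ is finite, and it is Borel by Fubini's theorem.

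When $s<t$ we use the inequality of Landau and Shepp (1970): if $G$ is closed and convex, $z>0$ and $\gamma(G)\ge1-\bar\Phi(z)$, then
$$\gamma(aG)\ge1-\bar\Phi(az)\quad\text{for all }a\ge1. \tag{A.1}$$
It extends from finite dimensions to $\mathbb B$ because $G$ is a countable intersection of closed half-spaces.

**Lemma A.1.** *Let $g$ be convex on $\mathbb R^2$ with $g(0,0)=0$. Let $1\le s\le\sqrt3$ and $q\ge0$. Suppose*
$$g(1,s)\le g(1,0)+q,\qquad g(1,-s)\le g(1,0)+q,\qquad g(-s,1)\le g(0,1)+q.$$
*Then $g(1,0)\ge-C(s)q$.*

*Proof.* Put $u=g(1,0)$ and $v=g(0,1)$. Convexity of $g(1,\cdot)$ gives
$$g(1,1)\le u+q/s,\qquad g(1,-1/s)\le u+q/s^2.$$
Since $(1+s)(0,1)=s(1,1)+(-s,1)$, we have $(1+s)v\le(su+q)+(v+q)$. Hence $v\le u+2q/s$. Since $(0,0)=s(1,-1/s)+(-s,1)$,
$$0\le(su+q/s)+(v+q)\le(1+s)u+(1+3/s)q.$$
Thus $u\ge-cq$ with $c=(s+3)/(s^2+s)$.

The inequality $c\le C(s)$ is equivalent to $(s+3)\sqrt{1+s^2}\le s^2+2s+3$. It holds because
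$$(s^2+2s+3)^2-(s+3)^2(1+s^2)=2s(3-s^2)\ge0.$$
Q.E.D.

### Proof of Theorem 4.1

Write $C=C(s)$ and $\kappa=\sqrt{1+s^2}=1+1/C$. For $x\in\mathbb B$ let
$$G_x=\{z:f_p(x+sz)\le f_p(x)+q(x)\text{ for all }p\}.$$
This set is closed and convex. By the definition of $q$, the set $(s/t)G_x$ has measure at least $1-\tau$. By (A.1),
$$\gamma(G_x)\ge1-\tau_s\quad\text{for every }x. \tag{A.2}$$

*Step 1: the outer set.* Let $A_1=\{x:D(x)>Cq(x)\}$ and $Y=(X+sZ)/\kappa$. Since $D$ is convex and $D(0)=0$, we have $\kappa D(Y)\le D(X+sZ)$. If $X\in A_1$ and $Z\in G_X$, then
$$\kappa D(Y)\le D(X)+q(X)<\kappa D(X).$$
By (A.2) it follows that
$$P\big(X\in A_1,\ D(Y)\ge D(X)\big)\le\tau_s\gamma(A_1).$$

Let $\rho=1/\kappa$, and let $V,V_1,V_2$ be independent with law $\gamma$. Comparing covariances shows that $(X,Y)$ has the law of
$$\big(\sqrt\rho\,V+\sqrt{1-\rho}\,V_1,\ \ \sqrt\rho\,V+\sqrt{1-\rho}\,V_2\big).$$
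These two vectors are i.i.d. given $V$. By Jensen's inequality and then exchangeability,
$$\gamma(A_1)^2\le P(X\in A_1,Y\in A_1)\le2P\big(X\in A_1,\ D(Y)\ge D(X)\big)\le2\tau_s\gamma(A_1).$$
Hence $\gamma(A_1)\le2\tau_s$, which is (i).

*Step 2: the inner set.* Let $1\le s\le\sqrt3$, and define
$$A_2=\{x\notin A_1:\ \inf_pf_p(x)<-Cq(x)\}.$$
Then $\{e>Cq_\tau\}=\{X\in A_1\cup A_2\}$, so it suffices to show $\gamma(A_2)\le2\tau_s$.

We first show that $A_2$ and $-A_2$ are disjoint. Suppose $x$ and $-x$ both lie in $A_2$. For some $p$,
$$Cq(x)<-f_p(x)\le f_p(-x)\le Cq(-x).$$
The middle inequality is convexity, and the last holds because $-x\notin A_1$. Exchanging $x$ and $-x$ gives $q(-x)<q(x)$, a contradiction.

Now let $x,y\in A_2$ with $q(y)\le q(x)$, and choose $p$ with $f_p(x)<-Cq(x)$. Suppose that $y\in G_x$, $-y\in G_x$ and $-x\in G_y$. Then $g(a,b)=f_p(ax+by)$ satisfies the hypotheses of Lemma A.1 with $q=q(x)$ but violates its conclusion. So one of the three inclusions fails. With
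$$N(x,y)=1\{y\notin G_x\}+1\{-y\notin G_x\},$$
we obtain
$$N(x,y)+N(y,x)\ge1\quad\text{for all }x,y\in A_2. \tag{A.3}$$

By the symmetry of $\gamma$, the disjointness of $A_2$ and $-A_2$, and (A.2),
$$\int_{A_2}N(x,y)\,\gamma(dy)=\gamma(A_2\setminus G_x)+\gamma((-A_2)\setminus G_x)\le\tau_s.$$
Integrating (A.3) over $A_2\times A_2$ gives $\gamma(A_2)^2\le2\tau_s\gamma(A_2)$. This proves (ii). Q.E.D.

### Proof of Theorem 4.2

Multiply all errors and radii by $\sqrt n$, so that $X$ and $Z$ are standard normal.

(i) Let $M(x)=\max_j(-x_j)$ and $a_k=\sqrt{2\log k}$. Then $e^+=M(X)$ and $J=|M(X+tZ)-M(X)|$, and neither involves $n$. Choose $\varepsilon>0$ such that $c=1/C(t)+\varepsilon$ satisfies $Cc<1-\varepsilon$.

Coverage requires $e^+\le(1-\varepsilon)a_k$ or $q_\tau>ca_k$. The second event implies $P(J\ge ca_k\mid D_n)>\tau$. By Markov's inequality,
$$P(e^+\le Cq_\tau)\le P\big(e^+\le(1-\varepsilon)a_k\big)+\tau^{-1}P(J\ge ca_k). \tag{A.4}$$
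As $k\to\infty$, $M(X)/a_k\to1$ and $M(X+tZ)/a_k\to\sqrt{1+t^2}$ in probability. So $J/a_k\to1/C(t)<c$, and both terms in (A.4) vanish.

(ii) Let $\phi_0=1-h/\sqrt n$ with $0<h<1$. If $X\ge h+z_\tau$, then $q_\tau=0$ and $e=h>0$. Also $q_\tau\le z_{\tau/2}$ always, because $J\le|Z|$. So coverage fails when $X<-Cz_{\tau/2}$ as well. The failure probability is at least $\bar\Phi(h+z_\tau)+\bar\Phi(Cz_{\tau/2})$, which exceeds $\tau$ for small $h$. Q.E.D.

**Remark A.1.** Inequality (A.4) holds for any posterior. Suppose Assumption 5.1 holds with $\gamma=N(0,I_k)$ and $\phi_{0n}=(1,\dots,1)+o(n^{-1/2})$. Then the rescaled pair $(e^+,J)$ converges weakly to the pair above. By the portmanteau theorem, $\lim_k\limsup_nP(e^+\le Cq_\tau)=0$. This applies to Dirichlet posteriors. It also applies when the coordinates of $\phi_{0n}$ are distinct, so that the support function is differentiable at every DGP in the sequence.

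### Proof of Proposition 4.1

We have $J\le\|f(X+tZ)\|+\|f(X)\|$, and $X+tZ$ has the law of $\sqrt{1+t^2}\,X$. Hence $P(J>2r)\le\beta\tau$. The event $q_\tau>2r$ implies $P(J>2r\mid D_n)>\tau$. By Markov's inequality it has probability at most $\beta$. Q.E.D.

## Appendix B: Proofs for Section 5

In this appendix $o_p$ refers to the joint law of the data and a posterior draw.

**Lemma B.1.** *Let Assumption 5.1 hold. Let $f_n:\mathbb B\to\ell^\infty(\mathcal P_n)$ be $L$-Lipschitz maps with convex coordinates, such that*
$$\sqrt n\,e^+=\sup_p[f_{n,p}(X_n)-f_{n,p}(0)]+o_p(1),\qquad\sqrt n\,e=\|f_n(X_n)-f_n(0)\|+o_p(1),$$
$$\sqrt n\,J=\|f_n(X_n+tZ_n)-f_n(X_n)\|+o_p(1).$$
*Then (5.1) and (5.2) hold.*

*Proof.* By Assumption 5.1 and Markov's inequality, there is $\delta_n\to0$ with the following properties. The law of $X_n$ is within Prokhorov distance less than $\delta_n$ of $\gamma$. With probability tending to one, the same is true of the posterior law of $Z_n$, and
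$$P\big(\|f_n(X_n+tZ_n)-f_n(X_n)\|>\sqrt nJ+\delta_n\mid D_n\big)\le\delta_n.$$

Let $\bar q_n(x)$ be the $1-\tau-2\delta_n$ quantile of $\|f_n(x+tZ)-f_n(x)\|$ for $Z\sim\gamma$. On the event above, the set
$$\{z:\|f_n(X_n+tz)-f_n(X_n)\|\le\sqrt nq_\tau+\delta_n\}$$
has posterior probability at least $1-\tau-\delta_n$. Its $\delta_n$-neighborhood therefore has $\gamma$-measure at least $1-\tau-2\delta_n$. Hence
$$\bar q_n(X_n)\le\sqrt nq_\tau+(1+tL)\delta_n. \tag{B.1}$$

The function $T_n(x)=\|f_n(x)-f_n(0)\|-C(s)\bar q_n(x)$ is Lipschitz with constant $L'=(1+2C(s))L$. Apply Theorem 4.1(ii) to $S=-f_n$, with $\tau+2\delta_n$ in place of $\tau$. This gives
$$P(T_n(X_n)>L'\delta_n)\le\gamma(T_n>0)+\delta_n\le4\tau_s+o(1).$$
Together with (B.1), this proves (5.2). The same argument with Theorem 4.1(i) proves (5.1). Q.E.D.

### Proof of Theorem 5.1

Apply Lemma B.1 with $f_n(x)=\sqrt n\,(S_{\phi_{0n}}-S_{\phi_{0n}+x/\sqrt n})$. All three remainders are zero. Q.E.D.

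### Proof of Theorem 5.2

(i) The support function need not be concave here, so we work with distance functions, which are convex to first order. Write $\Theta_n(x)=\Theta(\psi_n+x/\sqrt n)$. Choose $r_n\to0$ such that $\sqrt nr_n\to\infty$ slowly enough that
$$\xi_n:=4K^2r_n\,\omega(4Kr_n)=o(n^{-1/2}).$$
Take $n$ large enough that $r_n\le b_0$, and define
$$\mathcal P_n=\{\theta\in\Theta:d(\theta,\Theta(\psi_n))\le Kr_n\},\qquad g_\theta(b)=d(\theta,\Theta(\psi_n+b)).$$
Assumption 5.2(ii) gives $d_H(\Theta(\psi_n+b),\Theta(\psi_n+b'))\le K|b-b'|_\infty$ on the cube $Q_n=\{b:|b|_\infty\le r_n\}$. So for $\theta\in\mathcal P_n$, the function $g_\theta$ is $K$-Lipschitz and at most $2Kr_n$ on $Q_n$.

*Step 1: $g_\theta$ is almost convex.* Let $\theta\in\mathcal P_n$, and let $\bar b=\sum_j\lambda_jb_j$ be a finite convex combination of points of $Q_n$. Let $\theta_j$ be a nearest point to $\theta$ in $\Theta(\psi_n+b_j)$, and put $\bar\theta=\sum_j\lambda_j\theta_j$. Then $|\theta_j-\bar\theta|\le4Kr_n$.

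Apply Jensen's inequality to the convex part of $\psi_{n,i}$, and a first-order expansion at $\bar\theta$ to the differentiable part. This gives
$$\psi_{n,i}(\bar\theta)+\bar b_i\le\sum_j\lambda_j[\psi_{n,i}(\theta_j)+b_{j,i}]+\xi_n/K\le\xi_n/K.$$
By Assumption 5.2(ii), $d(\bar\theta,\Theta(\psi_n+\bar b))\le\xi_n$. Therefore
$$g_\theta(\bar b)\le|\theta-\bar\theta|+\xi_n\le\sum_j\lambda_jg_\theta(b_j)+\xi_n. \tag{B.2}$$

For $b\in\mathbb R^k$ define
$$\tilde g_\theta(b)=\inf\Big\{\sum_j\lambda_jg_\theta(b_j)+K\Big|b-\sum_j\lambda_jb_j\Big|_\infty\Big\},$$
where the infimum is over all finite convex combinations of points of $Q_n$. This function is convex and $K$-Lipschitz on $\mathbb R^k$. By (B.2) and the Lipschitz property of $g_\theta$, we have $g_\theta-\xi_n\le\tilde g_\theta\le g_\theta$ on $Q_n$. Set
$$f_{n,\theta}(x)=\sqrt n\,\tilde g_\theta\big(x(\theta)/\sqrt n\big),\qquad\theta\in\mathcal P_n.$$
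Then $f_n:\mathbb B\to\ell^\infty(\mathcal P_n)$ is $K$-Lipschitz and has convex coordinates.

*Step 2: $f_n$ approximates the distance functions.* Let $\mathcal K\subset\mathbb B$ be compact. Its elements are bounded by some $M$ and share a modulus of continuity $\omega_{\mathcal K}$. Put $\zeta_n=\omega_{\mathcal K}(2Kr_n)\to0$, and take $n$ so large that $M+\zeta_n\le\sqrt nr_n$. For $x\in\mathcal K$,
$$\Theta(\psi_n+r_n\mathbf 1)\subset\Theta_n(x)\subset\Theta(\psi_n-r_n\mathbf 1)\subset\mathcal P_n.$$

Fix $\theta\in\mathcal P_n$ and let $b^\pm=(x(\theta)\pm\zeta_n\mathbf 1)/\sqrt n\in Q_n$. Let $U$ be the closed ball of radius $2Kr_n$ around $\theta$. On $U\cap\Theta$ we have $b^-\le x/\sqrt n\le b^+$, so
$$\emptyset\ne\Theta(\psi_n+b^+)\cap U\subset\Theta_n(x)\cap U\subset\Theta(\psi_n+b^-)\cap U.$$
Hence $g_\theta(b^-)\le d(\theta,\Theta_n(x))\le g_\theta(b^+)$. It follows that
$$\sup_{x\in\mathcal K}\sup_{\theta\in\mathcal P_n}\big|\sqrt n\,d(\theta,\Theta_n(x))-f_{n,\theta}(x)\big|\le K\zeta_n+\sqrt n\xi_n\to0. \tag{B.3}$$

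*Step 3: conclusion.* For nonempty sets $A,A'\subset\mathcal P_n$, the triangle inequality gives
$$\sup_{\theta\in A}d(\theta,A')=\sup_{\theta\in\mathcal P_n}[d(\theta,A')-d(\theta,A)].$$
By (B.3), uniformly over $x,y\in\mathcal K$,
$$\sqrt n\sup_{\theta\in\Theta_n(x)}d(\theta,\Theta_n(y))=\sup_{\theta\in\mathcal P_n}[f_{n,\theta}(y)-f_{n,\theta}(x)]+o(1).$$
Exchanging $x$ and $y$ shows that $\sqrt n\,d_H(\Theta_n(x),\Theta_n(y))=\|f_n(y)-f_n(x)\|+o(1)$. The sequences $X_n$ and $X_n+tZ_n$ are tight by Assumption 5.1. So the hypotheses of Lemma B.1 hold, which proves (i).

(ii) Let $L_0$ be the common Lipschitz constant of the $\psi_n$. Let $\sigma^2=\min_{i,\theta}\operatorname{Var}Z_i(\theta)$, which is positive by continuity and compactness. With probability tending to one, $\max_i\hat\psi_i$ takes both signs on the connected set $\Theta$. Hence there are $\hat\theta\in\Theta(\hat\psi)$ and an index $i$ with $\hat\psi_i(\hat\theta)=0$.

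For a posterior draw $\psi$, let $\theta'$ be a nearest point to $\hat\theta$ in $\Theta(\psi)$. By Step 3, $|\theta'-\hat\theta|\le J=O_p(n^{-1/2})$. Since $X_n+tZ_n$ is tight in $\mathbb B$,
$$tZ_{n,i}(\hat\theta)=\sqrt n\,\psi_i(\hat\theta)\le\sqrt n\,[\psi_i(\hat\theta)-\psi_i(\theta')]\le L_0\sqrt nJ+o_p(1).$$
Evaluation at a point is 1-Lipschitz on $\mathbb B$. So the posterior law of $Z_{n,i}(\hat\theta)$ is within Prokhorov distance $o_p(1)$ of a centered normal law with variance at least $\sigma^2$. Therefore
$$\sqrt nq_\tau\ge t\sigma z_\tau/L_0-o_p(1).$$
For $C>C(s)$ and $\delta$ small enough, we have $Cq_\tau\ge C(s)q_\tau+\delta/\sqrt n$ with probability tending to one. Now apply (i). Q.E.D.

### Proof of Proposition 5.1

We use the Jain–Marcus theorem for triangular arrays (van der Vaart and Wellner 1996, Example 2.11.13), in the following form. Let $U_{ni}$ be independent centered processes on $\Theta$ with Lipschitz constants $L_{ni}$. Suppose $\sum_iEL_{ni}^2=O(1)$, $\sum_iE\|U_{ni}\|_\infty^3\to0$, and the covariance functions of $\sum_iU_{ni}$ converge pointwise. Then $\sum_iU_{ni}$ converges weakly in $\mathbb B$ to a Gaussian process.

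The covariance functions of $m(W,\cdot)$ under $F_n$ are uniformly bounded and uniformly Lipschitz. Along a further subsequence they converge uniformly to some $\Sigma$. The theorem then gives the convergence of $X_n$.

A posterior draw of $F$ can be written as $(u_0Q+\sum_{i\ge1}u_i\delta_{W_i})/\sum_{i\ge0}u_i$. Here $Q$ is a draw from the prior, $u_0\sim\mathrm{Gamma}(\nu_0,1)$, and $u_i\sim\mathrm{Gamma}(\eta,1)$, all independent. Thus
$$\psi-\hat\psi=\frac{u_0(\int m\,dQ-\hat\psi)+\sum_{i\ge1}(u_i-\eta)(m(W_i,\cdot)-\hat\psi)}{\sum_{i\ge0}u_i}.$$
The first term in the numerator is $O_p(1)$, and the denominator is $n\eta(1+o_p(1))$. So $Z_n=(1+o_p(1))\sum_iU_{ni}+o_p(1)$, where
$$U_{ni}=(n\eta)^{-1/2}(u_i-\eta)(m(W_i,\cdot)-\hat\psi).$$

By the moment bound, $n^{-1}\sum_iH(W_i)^2-\int H^2dF_n$ and $n^{-3/2}\sum_iH(W_i)^3$ tend to zero in probability. The sample covariance function tends uniformly to $\Sigma$ in probability. Along subsequences on which these limits hold almost surely, the Jain–Marcus theorem applies to the $U_{ni}$ conditionally on the data. This gives the posterior convergence in probability. Q.E.D.

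## Appendix C: Proofs for Section 6

With $f$ as in Appendix A, write
$$\Delta(x;w)=f(x+w)-f(x),\qquad\Gamma(x;w)=\big\|\tfrac12[f(x+2w)+f(x-2w)]-f(x)\big\|.$$
For each $y$, let $\ell_y=(\ell_{y,p})_p$ be a choice of subgradients of the $f_p$ at $y$. Since $\|\ell_yw\|\le\max_\pm\|\Delta(y;\pm w)\|$ and $f$ is continuous, $\ell_y$ is a bounded linear map.

**Lemma C.1.** *Suppose $\Gamma(x;y)\le v$ and $\Gamma(y;x)\le v$. Then $\|f(x)-\ell_yx\|\le3v$. If also $\Gamma(x;w)\le v$ and $\Gamma(y;w)\le v$, then $\|\Delta(x;w)-\ell_yw\|\le4v$.*

*Proof.* Fix $p$. Let $g(a,b)$ be $f_p(ax+by)$ minus the affine function that agrees with it at $(1,0)$, $(0,1)$ and $(1,1)$. Then $g(0,0)=\Delta_p(y;x)-f_p(x)$. Put $\alpha_\pm=g(1,\pm2)$ and $\beta_\pm=g(\pm2,1)$. These four numbers are nonnegative by convexity, and $\alpha_++\alpha_-\le2v$ and $\beta_++\beta_-\le2v$.

For an upper bound on $g(0,0)$,
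$$2g(0,0)\le g(1,-1)+g(-1,1)\le(\alpha_-+\beta_-)/2\le2v.$$
For a lower bound, convexity of $g(1,\cdot)$ at the points $-2,0,\frac12$ gives $g(1,\frac12)\ge-\alpha_-/4$. Since $(1,\frac12)$ is the midpoint of $(0,0)$ and $(2,1)$, we get $g(0,0)\ge-\alpha_-/2-\beta_+$. By symmetry, $g(0,0)\ge-\beta_-/2-\alpha_+$. Averaging the two gives $g(0,0)\ge-2v$. Hence
$$\|f(x)-\Delta(y;x)\|\le2v. \tag{C.1}$$

For any $z$, the function $R_z(u)=\Delta_p(z;u)-\ell_{z,p}u$ is convex and nonnegative, and $R_z(2u)\le2\Gamma(z;u)$. It follows that
$$0\le R_z(u)\le\Gamma(z;u),\qquad0\le R_z(u+u')\le\Gamma(z;u)+\Gamma(z;u').$$
The first claim follows from (C.1) and $0\le R_y(x)\le v$. For the second, note that
$$\Delta_p(x+y;w)-\Delta_p(x;w)=R_x(y+w)-R_x(y)-R_x(w),$$
$$\Delta_p(x+y;w)-\ell_{y,p}w=R_y(x+w)-R_y(x).$$
Each right side is at most $2v$ in absolute value. Q.E.D.

### Proof of Theorem 6.1

Let $v(x)$ be the $1-\epsilon$ quantile of $\Gamma(x;Z)$, so that $v_\epsilon=v(X)$. Choose $v_0$ such that $\gamma(v<v_0)\le\sqrt\epsilon\le\gamma(v\le v_0)$. By Fubini's theorem,
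$$\int\gamma\{x:\Gamma(x;y)>v(x)\}\,\gamma(dy)\le\epsilon.$$
So there is a point $y$ with $v(y)\le v_0$ and $\gamma\{x:\Gamma(x;y)>v(x)\}\le\sqrt\epsilon$.

Outside a set of $x$ of measure at most $2\sqrt\epsilon+\epsilon$, we have $\Gamma(x;y)\le v(x)$ and $\Gamma(y;x)\le v(y)\le v(x)$. For each such $x$, both $\Gamma(x;w)$ and $\Gamma(y;w)$ are at most $v(x)$ outside a set of $w$ of measure at most $2\epsilon$. Lemma C.1 gives the result with $\Lambda=-\ell_y$. Q.E.D.

### Proof of Theorem 6.2

(i) Put $z_0=X$ and $z_j=\phi_j-\hat\phi$ for $1\le j\le B$. These $B+1$ vectors are exchangeable. For each $i$, let $v_i=\max_{j\ne i}\Gamma(z_i;z_j)$, and let $J_i$ be the $m$th largest of the $\|\Delta(z_i;z_j)\|$ over $j\ne i$. Say that $i$ *fails* if $\|f(z_i)\|>J_i+7v_i$. The event $e>r_B$ is the failure of index $0$. By exchangeability, it suffices to show that at most $m+1$ indices fail.

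Let $i_*$ minimize $v_i$, and put $\ell=\ell_{z_{i_*}}$. If no other index fails, we are done. Otherwise, let $i$ minimize $\|\ell z_i\|$ among the failing indices other than $i_*$. Lemma C.1 with $x=z_i$, $y=z_{i_*}$ and $v=v_i$ gives $\|\ell z_i\|>J_i+4v_i$. For every failing $j\notin\{i,i_*\}$, the second part of the lemma gives
$$\|\Delta(z_i;z_j)\|\ge\|\ell z_j\|-4v_i\ge\|\ell z_i\|-4v_i>J_i.$$
By the definition of $J_i$, there are at most $m-1$ such $j$. Together with $i$ and $i_*$, at most $m+1$ indices fail.

(ii) The rescaled vector $\sqrt n(\hat\phi-\phi_{0n},\phi_1-\hat\phi,\dots,\phi_B-\hat\phi)$ converges weakly to $\gamma^{\otimes(B+1)}$. The quantity $\sqrt n(e-r_B)$ is a function of this vector, with a Lipschitz constant that does not depend on $n$. By (i), this function is positive with $\gamma^{\otimes(B+1)}$-probability at most $(m+1)/(B+1)$. The Prokhorov comparison in the proof of Lemma B.1 gives the first claim.

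If $S$ is Fréchet differentiable at $\phi_0$, the constant and linear terms cancel in each $\Gamma(\phi_j)$. What remains is $o_p(n^{-1/2})$. Q.E.D.
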